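# Short Proofs of Finite Termination for the Dual Active Set Algorithm and Its Linear Programming Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager proved two finite termination theorems for the Dual Active Set Algorithm (DASA). The first concerns the line search DASA for a Lagrangian that is concave in the multiplier and strongly convex in the primal variable, assuming that the dual subproblems have maximizers. The second concerns the LPDASA for linear programs with finite bounds $l<u$, with no rank or nondegeneracy assumption. We derive each theorem from one elementary lemma. The first proof uses neither derivatives of dual functions nor continuity of minimizers. The second tracks the primal residual and needs no analysis of the dual values.

**Keywords:** dual active set algorithm, linear programming, finite termination, least squares, line search

## 1. Introduction

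In [6, 9] the Dual Active Set Algorithm (DASA) is shown to terminate for strictly convex problems, and in [7, 10] it is adapted to linear programming (LPDASA). Hager's paper [8] proves termination for a line search version of the DASA and for the LPDASA. Later work develops a proximal implementation [4] and an application to projection onto a polyhedron [11]. Here we give new proofs of Theorems 1 and 2 of [8], with no added hypotheses. We compare them with the proofs in [8], which are the simplest known to us.

The proof for the DASA in [8] first shows that the minimizer of the Lagrangian is continuous in the multiplier. It then uses the positivity of the retained bound multipliers, twice, to show that two auxiliary dual functions agree locally. Finally, it differentiates dual functions by a theorem of Clarke [2], and it examines the second subiteration separately when the first does not move. We keep Hager's counting of index sets, but replace all of these steps by one inequality, Lemma 1, which comes from completing a square. Its proof perturbs the multiplier along a segment, a device familiar from existence proofs for saddle points [5, Chap. VI].

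The proof for the LPDASA in [8] computes the growth of the dual function in two kinds of steps. It then reformulates a max-min problem to show that each iteration ends at one of finitely many dual values. We need neither part. The least squares residual in the convergence test depends only on a face of the box $l\le x\le u$, so it takes finitely many values by definition. The first step of each iteration strictly decreases it, and the remaining steps only enlarge the face.

Measuring progress by primal infeasibility goes back to the primal-dual method of Dantzig, Ford, and Fulkerson [3]. Least squares versions that improve strictly despite degeneracy are due to Leichner, Dantzig, and Davis [13] and to Barnes, Chen, Gopalakrishnan, and Johnson [1]. A related finite steepest descent method is analyzed in [12]. We take the measure of progress from this line of work, of which [1] is the closest. Our observation is that it also controls the LPDASA, subiterations included.

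Sections 2 and 3 are independent. Beyond elementary analysis, they rely only on the first-order optimality conditions for a differentiable convex function on a convex set.

## 2. The dual active set algorithm

Let $\mathcal L:\mathbf R^m\times\mathbf R^n\to\mathbf R$, and consider the problem

$$\max_\lambda\ \min_{x\ge 0}\ \mathcal L(\lambda,x). \tag{1}$$

Throughout this section, $\mathcal L$ is concave in $\lambda$ and differentiable in $x$, and there is an $\alpha>0$ such that

$$\mathcal L(\lambda,x)\ge \mathcal L(\lambda,y)+\nabla_x\mathcal L(\lambda,y)(x-y)+\tfrac{\alpha}{2}\|x-y\|^2 \tag{2}$$

for all $\lambda$, $x$, and $y$. This is the integrated form of the strong convexity condition in [8]. All norms are Euclidean.

For $B\subset\{1,\dots,n\}$, write $x_B=(x_i)_{i\in B}$ and define

$$\mathcal L_B(\lambda)=\min_{x_B\ge0}\mathcal L(\lambda,x),\qquad \mathcal L^0_B(\lambda)=\min_{x_B=0}\mathcal L(\lambda,x),\qquad \mathcal L(\lambda)=\min_{x\ge0}\mathcal L(\lambda,x).$$

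By (2), each minimum is attained at a unique point. The first minimizer is denoted $x(\lambda,B)$ and the last $x(\lambda)$. The three functions are finite and concave, hence continuous. Comparing feasible sets gives

$$\mathcal L_B(\lambda)\le\mathcal L_B^0(\lambda)\qquad\text{and}\qquad \mathcal L_B(\lambda)\le\mathcal L(\lambda). \tag{3}$$

The algorithm starts with $k=0$ and any $\lambda_0$.

**DASA (with line search)**

- *Convergence test:* Stop if $\lambda_k$ is a maximizer of the dual function $\mathcal L(\cdot)$.
- *Dual initialization:* Put $j=0$, $\nu_0=\lambda_k$, and $B_0=\{i:x_i(\lambda_k)=0\}$.
- *Dual subiteration:* Choose a maximizer $\mu_j$ of $\mathcal L^0_{B_j}$. Among the maximizers of $\mathcal L_{B_j}$ on the segment $[\nu_j,\mu_j]$, let $\nu_{j+1}$ be the one nearest $\nu_j$.
- *Constraint deletion:* With $y=x(\nu_{j+1},B_j)$, put $B_{j+1}=\{i\in B_j: y_i=0,\ (\nabla_x\mathcal L(\nu_{j+1},y))_i>0\}$.
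- *Stopping criterion:* If $\mathcal L_{B_j}(\nu_{j+1})=\mathcal L^0_{B_j}(\mu_j)$, begin iteration $k+1$ at $\lambda_{k+1}=\nu_{j+1}$. If not, perform subiteration $j+1$.

**Theorem 1.** *Suppose that $\mathcal L$ is concave in $\lambda$, is differentiable in $x$, and satisfies (2). If the maximizers $\mu_j$ called for by the DASA exist, then the DASA stops at a solution of (1) after at most $2^n$ iterations, each with at most $n+1$ subiterations.*

The termination of both loops follows from the next inequality.

**Lemma 1.** *If $\nu$ maximizes $\mathcal L_B$ on a segment $[\nu,\mu]$ and $y=x(\nu,B)$, then $\mathcal L(\mu,y)\le\mathcal L_B(\nu)$.*

**Proof:** Let $\gamma=\|\nabla_x\mathcal L(\mu,y)\|$. Take any $x$ with $x_B\ge0$, and let $\delta=\|x-y\|$. The optimality of $y$ gives $\nabla_x\mathcal L(\nu,y)(x-y)\ge0$, so by (2),

$$\mathcal L(\nu,x)\ge\mathcal L_B(\nu)+\tfrac\alpha2\delta^2,\qquad \mathcal L(\mu,x)\ge\mathcal L(\mu,y)-\gamma\delta+\tfrac\alpha2\delta^2 .$$

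Add these with weights $1-t$ and $t$, where $0<t<1$. Since $\mathcal L$ is concave in $\lambda$ and $\frac\alpha2\delta^2-t\gamma\delta\ge-t^2\gamma^2/(2\alpha)$, we obtain

$$\mathcal L((1-t)\nu+t\mu,\,x)\ge(1-t)\mathcal L_B(\nu)+t\mathcal L(\mu,y)-\frac{t^2\gamma^2}{2\alpha}.$$

By hypothesis, the minimum of the left side over $x_B\ge0$ is at most $\mathcal L_B(\nu)$. Hence $\mathcal L(\mu,y)-\mathcal L_B(\nu)\le t\gamma^2/(2\alpha)$. Now let $t\to0$. □

**Proof of Theorem 1:** Suppose that $B_{j+1}=B_j=B$. Then $y=x(\nu_{j+1},B)$ has $y_B=0$. Lemma 1 on the segment $[\nu_{j+1},\mu_j]$, together with (3) and the choice of $\mu_j$, gives

$$\mathcal L^0_B(\mu_j)\le\mathcal L(\mu_j,y)\le\mathcal L_B(\nu_{j+1})\le\mathcal L^0_B(\nu_{j+1})\le\mathcal L^0_B(\mu_j).$$

Equality holds throughout, so the stopping criterion is met. Thus every subiteration but the last deletes an index, and there are at most $n+1$ of them.

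Let $C_k$ be the set $B_j$ used in the last subiteration of iteration $k$. The stopping criterion says that $\mathcal L_{C_k}(\lambda_{k+1})=\max\mathcal L^0_{C_k}$, so by (3), $\lambda_{k+1}$ maximizes $\mathcal L_{C_k}$.

Initialization and deletion discard a bound $x_i\ge0$ only when the $i$-th component of $\nabla_x\mathcal L$ vanishes at the current minimizer. They therefore preserve the first-order optimality conditions, and the minimizer does not change. Consequently,

$$\mathcal L(\lambda_k)=\mathcal L_{B_0}(\nu_0)\le\mathcal L_{B_0}(\nu_1)=\mathcal L_{B_1}(\nu_1)\le\cdots\le\mathcal L_{C_k}(\lambda_{k+1})=\max\mathcal L_{C_k}. \tag{4}$$

Suppose that equality holds throughout (4). Each line search selects the nearest maximizer, so none of them moves. Then $\lambda_k=\lambda_{k+1}$ maximizes $\mathcal L_{C_k}$, and $x(\lambda_k,C_k)=x(\lambda_k)$. By Lemma 1,

$$\mathcal L(\mu)\le\mathcal L(\mu,x(\lambda_k))\le\mathcal L_{C_k}(\lambda_k)=\mathcal L(\lambda_k)\qquad\text{for every }\mu,$$

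so the algorithm would have stopped at $\lambda_k$. Every iteration that is carried out therefore satisfies

$$\mathcal L(\lambda_k)<\max\mathcal L_{C_k}\le\mathcal L(\lambda_{k+1}),$$

where the second inequality comes from (3). The numbers $\max\mathcal L_{C_k}$ increase strictly, so the sets $C_k$ are distinct, and there are at most $2^n$ of them. □

*Remark 1.* In [8], $\mathcal L$ is assumed to be continuously differentiable in $(\lambda,x)$. The proof above needs no derivative with respect to $\lambda$.

## 3. The LP dual active set algorithm

Let $A$ be any $m\times n$ matrix, let $l<u$ be finite vectors, and consider the linear program

$$\min\ c^{\mathsf T}x\quad\text{subject to}\quad Ax=b,\quad x\in X=\{x:l\le x\le u\}. \tag{5}$$

Its Lagrangian is $\mathcal L(\lambda,x)=b^{\mathsf T}\lambda+s(\lambda)^{\mathsf T}x$, where $s(\lambda)=c-A^{\mathsf T}\lambda$. Its dual function is $\mathcal L(\lambda)=\min_{x\in X}\mathcal L(\lambda,x)$. The minimizers form the face

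$$X(\lambda)=\{x\in X:\ x_i=l_i\text{ if }s_i(\lambda)>0,\ \ x_i=u_i\text{ if }s_i(\lambda)<0\},$$

whose fixed coordinates are those in $B(\lambda)=\{i:s_i(\lambda)\ne0\}$. We write $A_F$ for the submatrix of $A$ with columns indexed by $F$.

A *step from $\nu$ along $d\neq0$* is the move to $\nu+\bar t d$, where $\bar t$ is the least $t>0$ such that $s_i(\nu+td)=0$ for some $i\in B(\nu)$. If there is no such $t$, then $\bar t=\infty$, and the algorithm stops and reports that (5) is infeasible. The algorithm starts with $k=0$ and any $\lambda_0$.

**LPDASA**

- *Convergence test:* Choose any $z$ minimizing $\|b-Ax\|$ over $X(\lambda_k)$, and put $r=b-Az$. If $r=0$, stop and return $z$ and $\lambda_k$.
- *Dual initialization:* Obtain $\nu_0$ by a step from $\lambda_k$ along $r$. Put $j=0$ and $B_0=B(\nu_0)$.
- *Dual subiteration:* With $F_j$ the complement of $B_j$, project $b-A_{B_j}z_{B_j}$ orthogonally onto the null space of $A_{F_j}^{\mathsf T}$, and call the result $p$.
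- *Stopping criterion:* If $p=0$, begin iteration $k+1$ at $\lambda_{k+1}=\nu_j$.
- *Constraint deletion:* If $p\ne0$, obtain $\nu_{j+1}$ by a step from $\nu_j$ along $p$. Put $B_{j+1}=\{i\in B_j:s_i(\nu_{j+1})\ne0\}$, and perform subiteration $j+1$.

This is the algorithm of [8]. We have listed the test $p=0$ before the step to make explicit that a zero direction is not a report of infeasibility.

Two facts follow directly from the definition of $p$. Since $A_{F_j}^{\mathsf T}p=0$, zero components of $s$ stay zero during the subiterations, so $B_j=B(\nu_j)$. Since $A_{F_j}z_{F_j}$ projects to zero, $p$ is also the projection of $b-Az$. Hence both directions, $d=r$ and $d=p$, satisfy

$$d^{\mathsf T}(b-Az)=\|d\|^2. \tag{6}$$

**Theorem 2.** *For the linear program (5) and any $\lambda_0$, the LPDASA stops after at most $3^n$ convergence tests, each followed by at most $n+1$ subiterations. Either it correctly reports that (5) is infeasible, or it returns an optimal solution of (5) and a maximizer of the dual function.*

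The following lemma describes a step of either kind.

**Lemma 2.** *Suppose that $z$ maximizes $d^{\mathsf T}Ax$ over $X(\nu)$. Then $z\in X(\nu+td)$ for all finite $t\in[0,\bar t\,]$. Moreover:*

*(a) If $\bar t=\infty$, then $z$ maximizes $d^{\mathsf T}Ax$ over $X$.*

*(b) If $\bar t<\infty$, then $z$ does not maximize $d^{\mathsf T}Ax$ over $X(\nu+\bar td)$.*

**Proof:** The first assertion says that

$$s(\nu+td)^{\mathsf T}(x-z)=s(\nu)^{\mathsf T}(x-z)-t\,d^{\mathsf T}A(x-z) \tag{7}$$

is nonnegative for all $x\in X$. Since $X$ is a box, it suffices to consider $x$ differing from $z$ in exactly one coordinate $i$. If $i\in B(\nu)$, the left side is $s_i(\nu+td)(x_i-z_i)$, which is positive at $t=0$ and does not vanish before $\bar t$. If $i\notin B(\nu)$, then $x\in X(\nu)$, so $s(\nu)^{\mathsf T}(x-z)=0$ and $d^{\mathsf T}A(x-z)\le0$. This proves the assertion.

For (a), divide (7) by $t$ and let $t\to\infty$. For (b), let $x\in X$ differ from $z$ in exactly one coordinate $i\in B(\nu)$, chosen so that $s_i(\nu+\bar td)=0$. Then $x\in X(\nu+\bar td)$. The expression (7) is positive at $t=0$ and zero at $t=\bar t$, so $d^{\mathsf T}A(x-z)>0$. □

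**Proof of Theorem 2:** If $r=0$, then $z$ is feasible, and every feasible $x$ satisfies $c^{\mathsf T}(x-z)=s(\lambda_k)^{\mathsf T}(x-z)\ge0$. Also $\mathcal L(\lambda)\le\mathcal L(\lambda,z)=c^{\mathsf T}z=\mathcal L(\lambda_k)$ for all $\lambda$. Thus $z$ and $\lambda_k$ are optimal.

Now let $r\ne0$. For any convex set $K$ containing $z$, the first-order optimality condition for $\frac12\|b-Ax\|^2$ reads

$$z\text{ minimizes }\|b-Ax\|\text{ over }K\iff z\text{ maximizes }r^{\mathsf T}Ax\text{ over }K. \tag{8}$$

By (8) with $K=X(\lambda_k)$, Lemma 2 applies to $z$ in the step along $r$. In a step along $p$, the function $p^{\mathsf T}Ax$ is constant on $X(\nu_j)$ because $A_{F_j}^{\mathsf T}p=0$, so the lemma applies to every point of $X(\nu_j)$. As long as the steps are finite, we therefore have

$$z\in X(\nu_0)\subset X(\nu_1)\subset\cdots. \tag{9}$$

If a step along $d=r$ or $d=p$ has $\bar t=\infty$, then Lemma 2(a) and (6) give

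$$d^{\mathsf T}(b-Ax)\ge d^{\mathsf T}(b-Az)=\|d\|^2>0\qquad\text{for all }x\in X,$$

so (5) is infeasible. Every finite step along $p$ deletes an index from $B_j$, so an iteration has at most $n+1$ subiterations.

Finally, let $\rho(\lambda)=\min\{\|b-Ax\|:x\in X(\lambda)\}$, and suppose that iteration $k$ produces $\lambda_{k+1}$. By Lemma 2(b) and (8), the point $z\in X(\nu_0)$ does not minimize $\|b-Ax\|$ over $X(\nu_0)$. Together with (9), this gives

$$\rho(\lambda_{k+1})\le\rho(\nu_0)<\|b-Az\|=\rho(\lambda_k).$$

Since $\rho(\lambda)$ depends only on $X(\lambda)$, the faces $X(\lambda_k)$ are distinct. The box has $3^n$ nonempty faces, which gives the bound. □

*Remark 2.* The proof never uses the fact that $p=0$ at the end of an iteration. Theorem 2 thus remains true if the subiterations are cut off at any $\nu_j$, even $\nu_0$.

*Remark 3.* As noted in [8], infinite bounds can be allowed when $\mathcal L(\lambda_0)>-\infty$. The same proof covers this case. The face $X(\lambda_0)$ is nonempty, the later faces are nonempty by (9), and the least squares problems have solutions because a linear image of a polyhedron is closed.

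Both theorems of [8] are now proved. That paper closes with a remark on a line search variant of the LPDASA, which we treat for completeness.

**LPDASA (with line search).** In each step, take $\bar t$ to be the first maximizer of $\mathcal L(\nu+td)$ over $t>0$, and report infeasibility if there is none. After the step, reset the coordinates of $z$ in $B(\nu+\bar td)$ so that $z\in X(\nu+\bar td)$. Everything else is unchanged.

In [8] the search is written in terms of a relaxed dual function that keeps only the bounds indexed by $B(\nu)$. That function equals $\mathcal L$ along $p$. Along $r$ it either equals $\mathcal L$ or is $-\infty$ for all $t>0$, so we state the search with $\mathcal L$.

*Remark 4.* For (5), this variant also stops after finitely many steps with a correct answer. The faces need no longer be nested, so here we follow [8] and use dual values.

The case $r=0$ is as before. The hypothesis of Lemma 2 still holds at the start of every step, so (6) gives $\mathcal L(\nu+td)=\mathcal L(\nu)+t\|d\|^2$ for small $t>0$. On $t>0$ this function is piecewise linear, with breakpoints only where some $s_i$ with $i\in B(\nu)$ vanishes. If it has no maximizer, it is unbounded above, and (5) is infeasible because $\mathcal L(\lambda)\le c^{\mathsf T}x$ for all feasible $x$. Otherwise its first maximizer is a breakpoint. Thus every finite step increases $\mathcal L$, and every finite step along $p$ shrinks $B_j$.

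For $k\ge1$, let $F$ be the complement of $B(\lambda_k)$. The preceding iteration ended with $p=0$, so $b-Az$ lies in the range of $A_F$ for some $z\in X(\lambda_k)$. If $B(\lambda)=B(\lambda_k)$, then $A_F^{\mathsf T}(\lambda-\lambda_k)=0$, and hence

$$\mathcal L(\lambda)\le\mathcal L(\lambda,z)=\mathcal L(\lambda_k)+(\lambda-\lambda_k)^{\mathsf T}(b-Az)=\mathcal L(\lambda_k).$$

No later iterate can therefore have the set $B(\lambda_k)$, and at most $2^n$ iterations are completed.
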